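# Local Repair with Memory: Lower and Upper Bounds for Covering and Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one link of a network changes, how far away must a good global solution change with it? Kuhn, Moscibroda, and Wattenhofer inferred a polylogarithmic "butterfly effect" from their lower bounds on local approximation. We determine what remains of this effect if the solution may depend on the past. An algorithm sees the whole history of an $n$-node graph and has unlimited computing power, but after an edge insertion or deletion it may alter outputs only within distance $r$ of that edge. We show that radius $r=O(2^{\log^* n}/\varepsilon)$ suffices to maintain a $(1+\varepsilon)$-approximation for covering and packing problems with local constraints, including dominating set, vertex cover, and independent set. The guarantee holds in expectation against an oblivious adversary, and deterministically for linear programs. For dominating set on general graphs, integral or fractional, this radius is optimal for $n^{-1/4}\le\varepsilon\le1$, and the optimal radius for a ratio $2\le\alpha\le n$ is $\Theta(2^{\log^* n-\log^*\alpha})$. For vertex cover, every fixed ratio below 2 needs radius $\Omega(2^{\log^* n})$ with randomization and $\Omega(\log n)$ without it.

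## 1 Introduction

Large networks are never finished. Roads open and close, hosts join and leave, and the services placed on such a network have to follow. One would like them to follow locally, so that a change in one district does not force a reorganization in a distant one. At the same time, the placement as a whole should remain close to the best possible.

Kuhn, Moscibroda, and Wattenhofer [16] proved that good vertex covers and dominating sets cannot be computed from small neighborhoods. A constant approximation needs information from distance $\Omega(\sqrt{\log n/\log\log n})$. In their introduction they conclude that a small change in a dynamic system may cause a "butterfly effect" of polylogarithmic range. This follows if the solution is a function of the current graph. A running system, however, also has a past, and different parts of its solution may date from different times. For maximal matching, this removes the effect altogether. When a matched edge disappears, its two endpoints look for free neighbors, and nothing else changes.

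Does memory also remove the butterfly effect from near-optimal solutions? We show that, together with randomization, it removes almost all of it. For dominating set, the range that remains is $\Theta(2^{\log^* n})$ for every constant ratio above 1. The upper bound comes from letting each region of the network follow an optimal solution of some earlier graph. Neighboring nodes then only need to agree on which earlier graph to use. The lower bound shows that no method can avoid the cost of this agreement.

### 1.1 Model and Notation

**Dynamic Graphs:** We are given a fixed set $V$ of at most $n$ nodes and a sequence of graphs $G_0,G_1,\dots$ on $V$, where $G_0$ has no edges. Update $t$ inserts or deletes one edge and *touches* its endpoints. For problems with local inputs, such as weights, an update may instead change the input of one node, which it then touches. The sequence may be arbitrarily long.

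**Maintainers:** A *maintainer* outputs a feasible solution after each update. It knows the entire history, may toss coins, and has no computational limits. It has *radius* $r$ if an update never changes the output of a node at distance more than $r$ from the touched nodes. It has *ratio* $\alpha$ if, for every fixed update sequence and at every time, the expected value of its solution is within a factor $\alpha$ of the current optimum. Thus the adversary is oblivious to the coins. This is the dynamic-LOCAL$^\pm$ model of Akbari et al. [1]. It restricts where outputs change, and places no restriction on communication.

**The Role of Memory:** A $k$-round algorithm in the LOCAL model gives a maintainer of radius $k$. Conversely, suppose that the output of a deterministic maintainer depends only on the current graph. Two graphs with the same edges at all nodes within distance $r$ of $v$ can be transformed into each other without touching these nodes. The maintainer is therefore an $(r+1)$-round LOCAL algorithm, and the lower bounds of [16] apply to it.

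**Notation:** We write $\Gamma_d(U)$ for the set of nodes within distance $d$ of a node or set $U$, and $[N]=\{1,\dots,N\}$. Logarithms are binary. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, and let $\log^*x$ be the least $j$ with $\mathrm{tow}(j)\ge x$.

A *profile* of length $R$ is a sequence of integers $a(1)\le\dots\le a(R)$. Its *range* $\langle a\rangle$ is the integer interval $[a(1),a(R)]$. Two profiles of length $R$ are *adjacent* if they interlace:
$$a(i)\le b(i+1)\quad\text{and}\quad b(i)\le a(i+1)\qquad(1\le i<R).$$
Every profile is adjacent to itself, and any two profiles of length 1 are adjacent.

### 1.2 Problem Definitions

We consider the following problems.

- **Minimum Dominating Set (MDS):** Minimize $\sum_v x_v$ subject to $\sum_{v\in\Gamma_1(j)}x_v\ge1$ for every node $j$. Here $x_v\in\{0,1\}$, or $x_v\ge0$ in the fractional version.
- **Minimum Vertex Cover (MVC):** Find a smallest node set that meets every edge.
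- **Maximum Independent Set (MaxIS):** Find a largest node set that spans no edge.
- **Minimum Connected Dominating Set (MCDS):** Find a smallest dominating set that is connected within each component of the graph.

The first three belong to a general class. Every node $v$ holds a variable $x_v$, with values in $\{0,1\}$, $\mathbb N$, or $\mathbb R_{\ge0}$, and a weight $c_v\ge0$. Every node $j$ holds a constraint on the variables in $\Gamma_1(j)$. The weight and constraint of a node are determined by its incident edges and its local input.

- In a **local covering problem**, increasing variables preserves the constraints, and we minimize $\sum_v c_vx_v$.
- In a **local packing problem**, decreasing variables preserves the constraints, and we maximize $\sum_v c_vx_v$.

We assume that every instance in the sequence has an optimal solution. Covering and packing linear programs (LPs) and their integer versions are of this form on the bipartite variable–constraint network used in [16].

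### 1.3 Contributions

Our main results are matching bounds on the radius. In Section 3, we show that every maintainer for MDS or fractional MDS, even a randomized one that handles only insertions, needs radius
$$\Omega\big(2^{\log^* n-\log^*\alpha}\big)-1\qquad\text{and}\qquad\Omega\big(2^{\log^* n}/\varepsilon\big)$$
for ratios $2\le\alpha\le n$ and $1+\varepsilon$, respectively, where $n^{-1/4}\le\varepsilon\le1$. The hard graphs have unbounded degree. In Section 4, we obtain $\Omega(2^{\log^*n})$ for MVC at every fixed ratio below 2, and for MaxIS at every fixed ratio. We also observe that the MCDS lower bound of [16] survives memory.

In Section 5, we give a randomized maintainer for all local covering and packing problems. It has ratio $1+\varepsilon$ and radius $O(2^{\log^*n}/\varepsilon)$ under arbitrarily many insertions and deletions. For covering problems it also attains ratio $\alpha\ge2$ with radius $O(2^{\log^*n-\log^*\alpha})$. Both MDS bounds are therefore tight up to constant factors. The smallest radius we know of from earlier work on these general problems is $O(\log n/\varepsilon)$.

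For LPs the maintainer can be made deterministic. For integral covering problems, we obtain ratio and radius $O(2^{\log^*n})$ deterministically. Randomization is needed for ratios near 1: a deterministic MVC maintainer with a fixed ratio below 2 has radius $\Omega(\log n)$.

## 2 Related Work

**Local Approximation:** Besides its lower bounds, [16] gives a $(1+\varepsilon)$-approximation for covering and packing LPs in $O(\log n/\varepsilon)$ rounds. Ghaffari, Kuhn, and Maus [10] obtained polylogarithmic approximation schemes for the integer versions. The exchange argument in our Lemma 11 is of the kind they use. Chang and Li [7] reduced the time to $O(\log n/\varepsilon)$, up to factors polynomial in $\log(1/\varepsilon)$, and proved $\Omega(\log n/\varepsilon)$ lower bounds for MDS, MVC, and MaxIS. Fleming, Hopkins, and Yoshida [9] recently showed that ratio $(1-\varepsilon)\ln\Delta$ for MDS needs locality $\Omega(\log n)$ at large constant maximum degree $\Delta$, even in the non-signaling model. None of these lower bounds allows the output to depend on the history.

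**Repair and Dynamic Locality:** Local repair has been studied mainly for problems with locally checkable solutions [2, 15]. Akbari et al. [1] introduced the dynamic-LOCAL and online-LOCAL models and studied locally checkable labelings in them. De Berg, Sadhukhan, and Spieksma [4] used expanders to show that near-optimal dominating and independent sets cannot be maintained with few changes per update. Theorem 14 is a version of their argument. We know of no earlier superconstant lower bound on the radius of randomized maintainers for MDS, MVC, or MaxIS.

**Interior Points:** The function $2^{\log^*}$ comes from differential privacy. There one must privately choose a point between the smallest and largest of a set of samples from an ordered domain $X$. Recursions that replace $X$ by a domain of size $\log|X|$ appear in the algorithms of [3, 13] and the lower bound of [6]. Cohen et al. [8] showed that, under a stronger "cumulative" notion of privacy, the sample complexity is $2^{\log^*|X|}$ up to lower-order factors. Adjacency of profiles is essentially their cumulative distance one, and also appears in Kalton's interlacing graphs [12].

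Lemmas 1 and 8 adapt these recursions. Our application needs a single random choice that is stable for all adjacent profiles at once, and it has to cope with an unbounded domain. The recycling of priorities in Lemma 9 is in the spirit of bounded time-stamps [11].

**Hardness Gadgets:** The test nodes in Section 3 are the partition gadget of Lund and Yannakakis [17]. The graph in Section 4.1 is a long-code graph in the style of Khot and Regev [14].

## 3 Local Repair: Lower Bound

**Proof Outline:** We build a graph in $T$ phases. Every node of a base graph $H$ has to pick a label, and neighbors have to agree. In each phase, all but a small fraction of the remaining labels are ruled out. An optimal solution uses the one label that survives to the end.

A node $u$ cannot use a label that was ruled out before its edges appeared. It is also unlikely to guess a label that survives long after the last update near $u$. So the label of $u$ is ruled out at a time within a certain interval. We arrange these intervals so that neighbors are unlikely to pick the same time, although their intervals overlap.

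Section 3.1 constructs the intervals and Section 3.2 the graph. Section 3.3 bounds what a maintainer can know, and Section 3.4 derives the ratio.

### 3.1 Lifting Profiles

Let $N\ge2$ and $\theta\in[N^N]$. For $0\le p\le N$, partition $[N^N]$ into consecutive blocks of length $N^p$, and let $I_p(\theta)$ be the block containing $\theta$. These blocks are nested. The *lift* of a profile $a$ of length $R$ over $[N]$ is the profile of length $2R$ given by
$$a^\theta=\big(\min I_{a(R)}(\theta),\dots,\min I_{a(1)}(\theta),\ \max I_{a(1)}(\theta),\dots,\max I_{a(R)}(\theta)\big).$$
The *decoder* $d_\theta$ maps $t\in[N^N]$ to the least $p\in[N]$ with $t\in I_p(\theta)$.

We iterate this construction. Fix $m\ge2$ and $k\ge1$, and put $T_0=m$, $T_{i+1}=T_i^{T_i}$, and $T=T_k$. Let $\Theta=[T_1]\times\dots\times[T_k]$. For $\theta\in\Theta$ and a profile $a$ over $[m]$, called a *seed*, let $a^\theta$ be the result of lifting by $\theta_1,\dots,\theta_k$ in turn. It is a profile over $[T]$ that is $2^k$ times as long as $a$. Let $d_\theta=d_{\theta_1}\circ\dots\circ d_{\theta_k}$.

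We have $|\Theta|\le T^2$. Moreover, $T_{i+1}^3\le2^{T_i^3}$ and $m^3\le 2^{2^m}$, so
$$\log^*T_j\le j+\log^*m+2.\tag{1}$$

**Lemma 1.** *Let $\theta$ be uniform in $\Theta$.*

1. *If seeds $a$ and $a'$ are adjacent, then $a^\theta$ and $a'^\theta$ are adjacent.*
2. *For every seed $a$, every possible value $b$ of $a^\theta$, and every $t\in\langle b\rangle$,*
$$\Pr\big[d_\theta(t)\notin\langle a\rangle\ \big|\ a^\theta=b\big]\le 2/m.$$

*Proof.* For the first claim, consider one lift. Since $a(j)\le a'(j+1)$, we have $I_{a(j)}(\theta)\subseteq I_{a'(j+1)}(\theta)$, and likewise with $a$ and $a'$ exchanged. This gives the required inequalities within each half. The inequalities across the middle hold because all the blocks contain $\theta$.

For the second claim, note that a lift determines the profile it came from, through the lengths of its blocks. Hence $b$ determines all intermediate profiles $a=b_0,b_1,\dots,b_k=b$. The event $a^\theta=b$ says exactly that each $\theta_i$ lies in the innermost block of $b_i$. Given this event, the $\theta_i$ are independent and uniform in these blocks.

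Put $t_k=t$ and $t_{i-1}=d_{\theta_i}(t_i)$. Then $t_i$ is independent of $\theta_i$. Suppose that $t_i\in\langle b_i\rangle$. As $\langle b_i\rangle$ is the outermost block, $t_{i-1}$ is at most the last entry of $b_{i-1}$. It is smaller than the first entry $p$ only if $\theta_i$ and $t_i$ lie in the same block of length $T_{i-1}^{\,p-1}$. Since $\theta_i$ is uniform in a block of length $T_{i-1}^{\,p}$, this has probability at most $1/T_{i-1}$. The claim follows from $\sum_{i\ge0}1/T_i\le2/m$. ∎

### 3.2 The Lower-Bound Graph

Fix a list of seeds $a_i$ of equal length, and let $R$ be the length of their lifts. The *base graph* $H$ has a node $u=(\theta,i)$ for every $\theta\in\Theta$ and every seed index $i$. The profile of $u$ is $a_u=a_i^\theta$. Two distinct nodes are joined if their profiles are adjacent, and the edge $\{u,u'\}$ is *born* at time $\max\{a_u(1),a_{u'}(1)\}$. The *class* of $u$ consists of all nodes with the same seed index and the same profile.

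The *labels* are the words in $W=[m]^T$. The adversary draws a secret label $w^*$ uniformly at random. Let $\delta(w)$ be the length of the longest common prefix of $w$ and $w^*$, and let
$$A_t=\{w\in W:\delta(w)\ge t\}$$
be the set of labels that are alive at time $t$. For nonempty $S\subseteq W$, put $\delta(S)=\min_{w\in S}\delta(w)$.

**Definition 1.** A *realization* of $H$ is a sequence of edge insertions, divided into phases $0,\dots,T$, on a fixed node set in which every node has a fixed *owner* in $H$. It must satisfy the following.

- Phase $t$ depends only on the first $t$ letters of $w^*$.
- An edge inserted in phase 0 joins two nodes with the same owner.
- For each edge inserted in phase $t\ge1$, some edge of $H$ born at time $t$ contains the owners of both its endpoints.

For MDS, we fix $\ell\ge1$ and use seeds $a_0,\dots,a_\ell$ of length $\ell$, where $a_i$ consists of $\ell-i$ ones followed by $i$ twos. Consecutive seeds are adjacent, and $R=2^k\ell$. The realization has two kinds of nodes.

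- **Label nodes.** Every $u\in V(H)$ owns a node $(u,w)$ for each $w\in W$. In phase 0, the label nodes of each owner are made into a clique.
- **Test nodes.** For every edge $\{u,u'\}$ of $H$, born at time $t$, there is a test node for each $Y\subseteq A_t$. In phase $t$, it is joined to $(u,w)$ for $w\in Y$, and to $(u',w)$ for $w\in A_t\setminus Y$. Its owner is $u$ if $Y\ne\emptyset$, and $u'$ otherwise.

Here we fix an order of the endpoints of each edge. We name $Y$ by deleting the common prefix of length $t$ from its words, so that the node set and the owners do not depend on $w^*$.

The nodes $(u,w^*)$ dominate the final graph, so its optimum is at most $|V(H)|$. The number of nodes is at most
$$|V(H)|^2\,2^{|W|}\le(\ell+1)^2\,T^4\,2^{T_{k+1}}\le(\ell+1)^2\,T_{k+2}.\tag{2}$$

### 3.3 Frozen Outputs

In this subsection we consider any realization and any maintainer of radius $r\le R-2$.

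**Lemma 2.** *The final outputs of the nodes owned by $u$ are determined by the coins and the first $a_u(R)$ letters of $w^*$.*

*Proof.* If $u'$ is at distance $d\le R-1$ from $u$ in $H$, repeated use of adjacency gives $a_{u'}(1)\le a_u(d+1)\le a_u(R)$. Distances in the realization are at least the distances of the owners in $H$. Suppose that an update in phase $t\ge1$ touches a node within distance $r$ of a node owned by $u$. Then some edge born at time $t$ has both endpoints within distance $R-1$ of $u$, and so $t\le a_u(R)$. The outputs in question thus do not change after phase $a_u(R)$. ∎

**Definition 2.** A nonempty set $S\subseteq W$ is *stray* for $u=(\theta,i)$ if $\delta(S)>a_u(R)$, or if $\delta(S)\in\langle a_u\rangle$ and $d_\theta(\delta(S))\notin\langle a_i\rangle$.

Consider nodes $u=(\theta,i)$ and $u'=(\theta,i')$ with the same $\theta$, whose seeds have disjoint ranges. The decoded value cannot lie in both ranges. Therefore
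$$\delta(S)\ge\max\{a_u(1),a_{u'}(1)\}\quad\Longrightarrow\quad S\text{ is stray for }u\text{ or for }u'.\tag{3}$$

**Lemma 3.** *Fix a seed index $i$. Suppose that each class $C$ with this index assigns weights $\lambda_C(S)\ge0$ to the nonempty sets $S\subseteq W$, as a function of the coins and the first $a_u(R)$ letters of $w^*$, where $u\in C$. Let $\theta$ be uniform, and let $C$ be the class of $u=(\theta,i)$. Then*
$$\mathbb E\sum_{S\text{ stray for }u}\lambda_C(S)\ \le\ \frac3m\ \mathbb E\sum_S\lambda_C(S),$$
*where the expectations are over $\theta$, $w^*$, and the coins.*

*Proof.* Condition on $C$, the coins, and the first $a_u(R)$ letters of $w^*$. This fixes the weights. Consider a set $S$. The event $\delta(S)>a_u(R)$ requires the next letter of $w^*$ to match that of a fixed word of $S$, so it has probability at most $1/m$.

Now condition on all of $w^*$ as well. Then $\delta(S)$ is fixed, and $u$ is still uniform in $C$. By Lemma 1, the second way of being stray has probability at most $2/m$. ∎

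### 3.4 Analysis

**Lemma 4.** *Suppose that a maintainer for MDS or fractional MDS has radius at most $R-2$ and ratio $\alpha$ on the realization of Section 3.2. If $\ell=1$, then $\alpha\ge m/6$. If $m=12$, then $\alpha\ge1+1/(2\ell+2)$.*

*Proof.* In the final solution, move the value of each test node to its first neighbor with the same owner. Let $x_u(w)$ be the resulting value of $(u,w)$. The total cost is unchanged. Every edge at $u$ is born by time $a_u(2)$, so Lemma 2 shows that $x_u$ is determined by the coins and the first $a_u(R)$ letters of $w^*$. For each edge $\{u,u'\}$ born at time $t$, domination of the test nodes gives
$$\sum_{w\in Y}x_u(w)+\sum_{w\in A_t\setminus Y}x_{u'}(w)\ge1\qquad\text{for all }Y\subseteq A_t.\tag{4}$$

Draw $\theta$ uniformly, and let $y_i$ be the average of $x_u$ over the class of $(\theta,i)$. Write $\|y\|=\sum_w y(w)$. By Lemma 1, the classes of $(\theta,i-1)$ and $(\theta,i)$ are completely joined in $H$, and all these edges are born at the same time $t_i$. Thus (4) also holds for $y_{i-1}$ and $y_i$.

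Let $g_i$ equal $\min\{y_{i-1},y_i\}$ on $A_{t_i}$ and zero elsewhere. Choosing $Y=\{w\in A_{t_i}:y_{i-1}(w)\le y_i(w)\}$ gives $\|g_i\|\ge1$. In particular, all $\|y_i\|$ are at least 1.

Let $g=\min\{g_1,\dots,g_\ell\}$, taken pointwise. If $f,f'\le y$, then $\min\{f,f'\}\ge f+f'-y$. Applying this to $f=\min\{g_1,\dots,g_i\}$, $f'=g_{i+1}$, and $y=y_i$ for $i=1,\dots,\ell-1$ yields
$$\|g\|\ge1-\sum_{0<i<\ell}(\|y_i\|-1).$$

The support of $g$ lies in $A_{t_1}\cap A_{t_\ell}$, and the seeds $a_0$ and $a_\ell$ have ranges $\{1\}$ and $\{2\}$. By (3), every label in this support, viewed as a singleton, is stray for $(\theta,0)$ or for $(\theta,\ell)$. Also $g\le y_0$ and $g\le y_\ell$. Put $\mu_i=\mathbb E\|y_i\|\ge1$. Lemma 3, with weights on singletons, gives
$$1-\sum_{0<i<\ell}(\mu_i-1)\le\frac3m(\mu_0+\mu_\ell).\tag{5}$$

The mean of $\mu_0,\dots,\mu_\ell$ is the expected cost divided by $|V(H)|$, and is therefore at most $\alpha$. For $\ell=1$, (5) gives $1\le6\alpha/m$. For $m=12$, it gives
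$$(\ell+1)(\alpha-1)\ \ge\ \sum_{0<i<\ell}(\mu_i-1)+\tfrac14(\mu_0+\mu_\ell-2)\ \ge\ \tfrac12.\qquad∎$$

**Theorem 5.** *Consider a possibly randomized maintainer of radius $r$ for MDS or fractional MDS on graphs with at most $n$ nodes. The following bounds hold even if edges are only inserted.*

1. *If its ratio is $\alpha\ge2$, then $r+1\ge2^{\log^*n-\log^*\alpha-8}$.*
2. *If its ratio is $1+\varepsilon$, where $n^{-1/4}\le\varepsilon\le1$ and $n$ is sufficiently large, then $r=\Omega(2^{\log^*n}/\varepsilon)$.*

*Proof.* If $\log^*T_{k+2}\le\log^*n-2$, then $T_{k+2}^2\le\mathrm{tow}(\log^*n-1)<n$. By (2), the graph then has at most $n$ nodes whenever $(\ell+1)^2\le\sqrt n$.

For the first claim, take $\ell=1$, $m=\lfloor6\alpha\rfloor+1$, and $k=\log^*n-\log^*\alpha-8$. If $k\le0$, there is nothing to prove. Otherwise, $\log^*m\le\log^*\alpha+2$ and (1) show that the graph fits. Since $\alpha<m/6$, Lemma 4 gives $r\ge R-1=2^k-1$.

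The second claim follows from the first if $\varepsilon\ge1/4$. Otherwise, take $m=12$, $k=\log^*n-9$, and the largest $\ell$ with $2\ell+2<1/\varepsilon$. Then $\ell\ge1/(6\varepsilon)$ and $(\ell+1)^2\le\sqrt n$. The graph fits by (1), and Lemma 4 gives $r\ge2^k\ell-1$. ∎

## 4 Lower Bounds for Other Problems

### 4.1 Lower Bounds for Vertex Cover and Independent Set

The maximal matching from the introduction maintains a 2-approximation for MVC with radius 1. A different realization of the base graph shows that no better ratio is possible with constant radius.

**Theorem 6.** *Every possibly randomized maintainer for MVC with a fixed ratio below 2, or for MaxIS with any fixed ratio, has radius $\Omega(2^{\log^*n})$. This holds even on bipartite graphs with insertions only.*

*Proof.* We use the $m$ seeds $a_p=(p)$ for $p\in[m]$. They are pairwise adjacent and have disjoint ranges, and $R=2^k$.

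Every $u\in V(H)$ owns a node $(u,\xi)$ for each $\xi\in\{\pm1\}^W$. For each edge $\{u,u'\}$ born at time $t$, phase $t$ joins $(u,\xi)$ to $(u',\xi')$ whenever $\xi'=-\xi$ on $A_t$. The sign $\xi(w^*)$ splits the graph into two independent sets of equal size. There are at most $mT^22^{|W|}\le T_{k+2}$ nodes, so for fixed $m$ we can take $k=\log^*n-O(1)$.

Assume that the radius is at most $R-2$. Let $I$ be the final independent set, or the complement of the final cover. Draw $\theta$ uniformly, and let $f_p(\xi)$ be the fraction of nodes $u$ in the class of $(\theta,p)$ with $(u,\xi)\in I$. Consider the Fourier expansion
$$f_p(\xi)=\sum_{S\subseteq W}\hat f_p(S)\prod_{w\in S}\xi(w).$$
By Parseval's identity, $\sum_S\hat f_p(S)^2\le1$. Let $Z_p$ be the part of this sum that comes from sets stray for $(\theta,p)$. Lemmas 2 and 3 give $\mathbb E Z_p\le3/m$.

For $p\ne p'$, the two classes are completely joined by edges with a common birth time $t$. Choose $\xi$ uniformly, and let $\xi'$ equal $-\xi$ on $A_t$ and be independent and uniform elsewhere. Since $I$ is independent, $f_p(\xi)f_{p'}(\xi')$ is always zero. Averaging over $\xi$ and $\xi'$ gives
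$$\sum_{S\subseteq A_t}(-1)^{|S|}\hat f_p(S)\hat f_{p'}(S)=0.$$
By (3), each nonempty $S\subseteq A_t$ is stray for $(\theta,p)$ or for $(\theta,p')$. The Cauchy–Schwarz inequality therefore yields
$$\hat f_p(\emptyset)\hat f_{p'}(\emptyset)\le\sqrt{Z_p}+\sqrt{Z_{p'}}.$$

The expected fraction of nodes in $I$ is $\gamma=\mathbb E\big[\frac1m\sum_p\hat f_p(\emptyset)\big]$. By Jensen's inequality,
$$\gamma^2\le\mathbb E\Big[\Big(\frac1m\sum_p\hat f_p(\emptyset)\Big)^2\Big]\le\frac1m+2\sqrt{3/m}.$$
The ratio is at least $2(1-\gamma)$ for MVC and at least $1/(2\gamma)$ for MaxIS. A sufficiently large constant $m$ gives a contradiction. ∎

### 4.2 Lower Bound for Connected Dominating Set

Connectivity behaves differently. If deletions are allowed, the girth construction of [16] applies to maintainers as well.

**Theorem 7.** *There is a constant $c>0$ such that every possibly randomized MCDS maintainer of radius $r\ge1$ that handles insertions and deletions has ratio $\Omega(n^{c/r})$.*

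*Proof.* The claim is trivial if $r=\Omega(\log n)$. Otherwise, take a connected graph on $N=\lfloor\sqrt n\rfloor$ nodes with girth above $2r+2$ and $N^{1+\Omega(1/r)}$ edges [5]. Subdivide every edge twice, and insert the edges of the resulting graph $G$. The original nodes and the subdivided edges of a spanning tree give a solution of size less than $3N$.

Let $v$ be a subdivision node. The edges incident to $\Gamma_r(v)$ form a tree, which extends to a spanning tree of $G$. The adversary could now delete all edges outside this spanning tree without touching $\Gamma_r(v)$. Afterwards $v$ is a cut vertex, so it belongs to every feasible solution. Its output has not changed, and hence $v$ was already selected in $G$ with probability 1. This holds for all $N^{1+\Omega(1/r)}$ subdivision nodes. ∎

## 5 Local Repair: Upper Bounds

Our maintainer stores an optimal solution of every past graph. Each node follows one of these *snapshots*. The snapshot must be recent enough to describe the node's surroundings correctly, and old enough that the node was allowed to adopt it. These two conditions define the range of a profile. Section 5.1 shows how adjacent profiles can agree on a point of their ranges, and Section 5.2 removes the dependence on the number of updates. Section 5.3 combines the snapshots, and Section 5.4 discusses randomization.

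### 5.1 Selecting a Point of a Profile

**Definition 3.** Let $\mathcal A$ be a set of profiles of equal length. A *selector* for $\mathcal A$ is a random function $\sigma$ with $\sigma(a)\in\langle a\rangle$ for all $a\in\mathcal A$. It has *spread* $\beta$ if, for every $a\in\mathcal A$,
$$\mathbb E\,\big|\{\sigma(b):b\in\mathcal A\text{ adjacent to }a\}\big|\le\beta.$$

Suppose that the profiles have their entries in an integer interval $X$. A *priority function* $h:X\to[N]$ is *proper* for $\mathcal A$ if every interval whose endpoints are entries of profiles in $\mathcal A$ has a unique point of highest priority.

**Lemma 8.** *Let $\sigma'$ be a selector of spread $\beta$ for all profiles of length $R'$ over $[N]$, and let $q\ge1$ be an integer. Let $\mathcal A$ consist of profiles of length $2R'+4q+1$, and let $h:X\to[N]$ be proper for $\mathcal A$. Then $\mathcal A$ has a selector $\sigma$ of spread $\beta\min\{2,1+4/q\}$. The value $\sigma(a)$ depends only on $a$, the priorities in $\langle a\rangle$, the function $\sigma'$, and an independent uniform number $\rho\in\{0,\dots,q-1\}$.*

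*Proof.* Put $L=R'+2q$, and index the profiles from $-L$ to $L$. The *depth* $D_a(t)$ of a point $t$ is the least $i\ge0$ with $a(-i)\le t\le a(i)$, or $L+1$ if there is none. If $a$ and $b$ are adjacent, then $|D_a(t)-D_b(t)|\le1$ for all $t$. Consequently, the profiles
$$p_a(i)=\max\{h(t):D_a(t)\le q+i\}\qquad(1\le i\le R')$$
are adjacent for adjacent $a$ and $b$.

To define $\sigma(a)$, let $\pi=\sigma'(p_a)$, and call the points of priority at least $\pi$ *candidates*. We have two facts.

- (i) Since $p_a(1)\le\pi$ and $h$ is proper, at most one candidate has depth at most $q+1$.
- (ii) Since $\pi\le p_a(R')$, some candidate has depth at most $q+R'$.

Let $t^-$ be the last candidate that is at most $a(0)$, and $t^+$ the first candidate greater than $a(0)$. A missing candidate is given depth $L+1$. Define
$$\sigma(a)=\begin{cases}t^-&\text{if }D_a(t^-)\le D_a(t^+)+\rho,\\ t^+&\text{otherwise.}\end{cases}$$
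Depth is monotone on each side of $a(0)$. By (ii), the selected point therefore has depth at most $q+R'+\rho<L$, and so lies in $\langle a\rangle$. Candidates outside $\langle a\rangle$ have the same depth as missing ones and do not affect the choice.

To bound the spread, fix $a$ and $\sigma'$. Group the profiles $b\in\mathcal A$ adjacent to $a$ by the value $\pi=\sigma'(p_b)$. The expected number of groups is at most $\beta$. All profiles of one group have the same candidates, and we distinguish two cases for the group.

First, suppose that some candidate $t^\circ$ has $D_a(t^\circ)\le1$. For each $b$ in the group, $D_b(t^\circ)\le2$, and by (i) every other candidate has depth at least $q+2$. Thus $t^\circ$ is one of $t^-$ and $t^+$ for $b$. As $\rho<q$, it is the one selected. The group produces a single value.

Second, suppose that $[a(-1),a(1)]$ contains no candidate. This interval contains $b(0)$ for every $b$ in the group, so all these profiles have the same $t^-$ and $t^+$. The difference $D_b(t^-)-D_b(t^+)$ is within 2 of $D_a(t^-)-D_a(t^+)$. Hence the group produces a single value for all but at most four choices of $\rho$, and never more than two values. ∎

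On $X=[N]$, let $h(t)$ be one plus the exponent of 2 in $t$. Between any two points of equal priority lies a point of higher priority, so $h$ is proper for all profiles. Lemma 8 thus reduces the domain $[N]$ to $[\lfloor\log N\rfloor+1]$.

### 5.2 Recycling Priorities

The *stamp* $s_t(v)$ is the last time up to $t$ at which $v$ was touched, or 0 if there is none. At time $t$, node $v$ has the profile
$$a_v(i)=\max\{s_t(u):u\in\Gamma_{3i}(v)\}\qquad(1\le i\le R),$$
where distances are taken in $G_t$. The following properties are immediate.

- (P1) Nodes at distance at most 3 have adjacent profiles.
- (P2) If $a_v(1)\le\tau\le t$, then all nodes of $\Gamma_3(v)$ have the same incident edges and inputs in $G_\tau$ as in $G_t$.
- (P3) An update that touches no node of $\Gamma_{3R}(v)$ does not change $a_v$.

Stamps grow without bound, but only $n$ of them are in use at any time.

**Lemma 9.** *Each time $t$ can be given a permanent priority $h(t)\in[2n+2]$, depending only on the first $t$ updates, such that $h$ is always proper for the current profiles.*

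*Proof.* At time $t$, partition $\{0,\dots,t\}$ into *segments*. Each value in $\{s_t(v):v\in V\}$ is a segment by itself, and so is each maximal interval containing no such value. There are at most $2n+1$ segments. We maintain that every segment has a unique point of highest priority, and that these highest priorities are distinct.

Put $h(0)=1$. Let $h(t+1)$ be the least number in $[2n+2]$ that is not the highest priority of a segment at time $t$. Update $t+1$ creates the segment $\{t+1\}$, and otherwise only merges segments. Both operations preserve the invariant. An interval between two current stamps is a union of segments, so it has a unique point of highest priority. ∎

**Lemma 10.** *For each of the following pairs of spread and length, the current profiles have a selector at all times. Its coins are drawn once, from a finite set, and its value on a given profile never changes.*

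1. *Spread $1+\varepsilon$ and $R=O(2^{\log^*n}/\varepsilon)$, for $0<\varepsilon\le1$.*
2. *Spread $\alpha$ and $R=O(2^{\log^*n-\log^*\alpha})$, for $2\le\alpha\le n$.*
3. *Spread $O(2^{\log^*n})$ and $R=O(2^{\log^*n})$, without coins.*

*Proof.* We apply Lemma 8 once with the priorities of Lemma 9, and then repeatedly with powers of two. The priorities are permanent and independent of the coins. So the selected value never changes, and the bound on the spread holds at every time.

The first application leaves a domain of size $2n+2\le2\,\mathrm{tow}(\log^*n+1)$. For $j\ge2$, each further application reduces a size of at most $2\,\mathrm{tow}(j)$ to at most $2\,\mathrm{tow}(j-1)$. Hence $\log^*n+2-j$ applications in total reach size at most $2\,\mathrm{tow}(j)$, for $j\ge1$. With two more applications after $j=1$, a total of $\log^*n+3$ reaches size 2.

Suppose that we use $k$ applications, and a selector of length $R_0$ and spread $\beta_0$ on the final domain. Number the applications $i=1,\dots,k$ starting from that domain, and use the parameter $qi^2$ in the $i$th. The lengths satisfy $R_i=2R_{i-1}+4qi^2+1$. Since $\sum_i i^2/2^i=6$ and $\sum_i4/i^2<7$, we obtain
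$$R\le2^k(R_0+24q+1)\qquad\text{and spread at most}\qquad\beta_0\,e^{7/q}.$$

For the first claim, take $k=\log^*n+3$. On the domain $[2]$, select $a(i)$ for a uniform index $i\in[R_0]$. If $a$ has $j$ ones, all profiles adjacent to $a$ agree at every index other than $j$ and $j+1$. Thus $\beta_0=1+2/R_0$. With $R_0=q=\lceil18/\varepsilon\rceil$, the spread is at most $e^{\varepsilon/2}\le1+\varepsilon$.

The second claim follows from the first if $\alpha\le16$. Otherwise, stop at $j=\log^*\alpha-2\ge2$, so that $k=\log^*n-\log^*\alpha+4$. On the final domain, take $R_0=1$ and select the only entry, which gives $\beta_0\le2\,\mathrm{tow}(j)$. With $q=11$, the spread is at most $4\,\mathrm{tow}(j)\le\mathrm{tow}(j+1)<\alpha$.

For the third claim, take $k=\log^*n+3$, $R_0=1$, and the parameter 1 in every application. No coins are needed. The length is at most $6\cdot2^k$, and the spread is at most $2^{k+1}$. ∎

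### 5.3 Algorithm for Covering and Packing Problems

Fix a selector $\sigma$ from Lemma 10, and write $\sigma(v)$ for $\sigma(a_v)$.

> **Algorithm 1** (executed at every time $t\ge0$)
>
> 1. Compute and store an optimal solution $z^t$ of $G_t$.
> 2. Update the stamps, assign $h(t)$, and compute $\sigma(v)$ for all nodes $v$.
> 3. *Covering:* output $x_v=\max_{j\in\Gamma_1(v)}z_v^{\sigma(j)}$.
> 4. *Packing:* output $x_v=z_v^{\sigma(v)}$ if $\sigma$ is constant on $\Gamma_1(v)$, and $x_v=0$ otherwise.

By (P3), the algorithm has radius $3R+1$. Its output is always feasible. Indeed, by (P2), the current constraint of a node $j$ is satisfied by $z^{\sigma(j)}$. On $\Gamma_1(j)$, we have $x\ge z^{\sigma(j)}$ for covering and $x\le z^{\sigma(j)}$ for packing.

**Lemma 11.** *Let $x^*$ be an optimal solution of $G_t$, and let $\kappa_v$ be the number of values that $\sigma$ takes on $\Gamma_3(v)$. For covering and packing problems, respectively,*
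$$\sum_vc_vx_v\le\sum_v\kappa_v\,c_vx^*_v\qquad\text{and}\qquad\sum_vc_vx_v\ge\sum_{v:\,\kappa_v=1}c_vx_v^*.$$

*Proof.* Write $z(U)=\sum_{v\in U}c_vz_v$. Neighborhoods refer to $G_t$. Fix a time $\tau$, and let $J=\{j:\sigma(j)=\tau\}$. By (P2), the nodes of $\Gamma_3(J)$ have the same edges, weights, and constraints in $G_\tau$ as in $G_t$.

For covering, put $U=\Gamma_1(J)$ and $U^+=\Gamma_3(J)$. Let $z'$ equal $x^*$ on $U$, $\max\{x^*,z^\tau\}$ on $U^+\setminus U$, and $z^\tau$ elsewhere. We claim that $z'$ is feasible in $G_\tau$. A constraint at a node of $\Gamma_2(J)$ is also a constraint of $G_t$ and involves only variables in $U^+$, where $z'\ge x^*$. Any other constraint involves only variables outside $U$, where $z'\ge z^\tau$.

Since $z^\tau$ is optimal in $G_\tau$, comparing it with $z'$ gives
$$z^\tau(U)\le x^*(U)+x^*(U^+\setminus U)=x^*(U^+).$$
Now sum over $\tau$. The left sides add up to at least the cost of $x$, and a node $v$ belongs to exactly $\kappa_v$ of the sets $U^+$.

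For packing, put $U=\{v:\Gamma_1(v)\subseteq J\}$ and $U^-=\{v:\Gamma_3(v)\subseteq J\}$. Let $z'$ equal $x^*$ on $U^-$, zero on $U\setminus U^-$, and $z^\tau$ elsewhere. A constraint of $G_\tau$ at a node of $\Gamma_1(U^-)$ is also a constraint of $G_t$ and involves only variables in $U$, where $z'\le x^*$. Any other constraint involves only variables outside $U^-$, where $z'\le z^\tau$.

Hence $z'$ is feasible in $G_\tau$, and the optimality of $z^\tau$ gives $z^\tau(U)\ge x^*(U^-)$. The sets $U$ for different $\tau$ are disjoint, and $x=z^\tau$ on $U$. Summing over $\tau$ completes the proof. ∎

**Theorem 12.** *For arbitrarily long update sequences on at most $n$ nodes, the following maintainers exist.*

1. *For every local covering or packing problem and $0<\varepsilon\le1$, a randomized maintainer with ratio $1+\varepsilon$ and radius $O(2^{\log^*n}/\varepsilon)$.*
2. *For every local covering problem and $2\le\alpha\le n$, a randomized maintainer with ratio $\alpha$ and radius $O(2^{\log^*n-\log^*\alpha})$.*
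3. *For every local covering problem, a deterministic maintainer with ratio and radius $O(2^{\log^*n})$.*

*Proof.* If the selector has spread $\beta$, then $\mathbb E\kappa_v\le\beta$ by (P1). Hence also $\Pr[\kappa_v=1]\ge2-\beta$. By Lemma 11, the expected cost for covering is at most $\beta$ times the optimum, and the expected value for packing is at least $2-\beta$ times the optimum. Now apply Lemma 10, with $\varepsilon/2$ in place of $\varepsilon$ for packing. ∎

**Remark.** The bounds carry over to the online-LOCAL model, with an oblivious adversary, by the simulation of [1]. Before answering a request for $v$, insert all missing edges incident to $\Gamma_r(v)$. No later insertion changes the output of $v$.

### 5.4 Role of Randomization

For LPs, randomness can be removed by taking expectations, as in the derandomization theorem of [16].

**Corollary 13.** *For covering and packing LPs, the first two maintainers of Theorem 12 can be made deterministic with the same ratio and radius.*

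*Proof.* Run Algorithm 1 for every value of the coins, and output the average. The average is feasible by convexity, and its objective value is the expected one. It does not change at a node where none of the runs changes. ∎

For integral problems this is impossible. The following argument is a variant of that in [4].

**Theorem 14.** *Every deterministic MVC maintainer that handles insertions and deletions and has a fixed ratio below 2 has radius $\Omega(\log n)$, even on bipartite graphs of bounded degree.*

*Proof.* Let the ratio be at most $2-3\gamma$, where $\gamma>0$, and put $N=\lfloor n/4\rfloor$. Take a bipartite graph with sides $A$ and $B$ of size $N$ in which any two sets of at least $\gamma N$ nodes on opposite sides are joined by an edge. A union of $d=\lceil2/\gamma^2\rceil$ random perfect matchings has this property with positive probability, since $4^Ne^{-\gamma^2dN}<1$.

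Build this graph and attach a private leaf to every node of $A$. Then detach these leaves one by one, and finally attach a private leaf to every node of $B$, one by one. From the moment all leaves of $A$ are attached, the optimum is at most $N$.

Call a side *full* if the cover misses fewer than $\gamma N$ of its nodes. At least one side is always full. While all leaves of $A$ are attached, $B$ is not full, because the cover would otherwise have more than $(2-\gamma)N$ nodes. So $A$ is full at that moment. By symmetry, $A$ is not full at the end.

Consider an update at which $A$ ceases to be full, and suppose that it changes $s$ outputs. Afterwards $B$ is full, so the cover has more than $(2-2\gamma)N-s$ nodes. Hence $s>\gamma N$. All degrees are at most $d+1$, so $s\le2(d+2)^r$, and $r=\Omega(\log n)$. ∎

## 6 Conclusions & Future Work

**Lower Bounds:** The lower bound of [16] rests on nodes that cannot tell their positions apart. A maintainer sees the whole graph, so this obstacle disappears. What it cannot foresee is which solutions later updates will rule out. This uncertainty forces a radius of $\Omega(2^{\log^*n})$ for every constant approximation of MDS. At least logarithmic radii remain necessary for constant approximations of MCDS and for deterministic vertex covers with a fixed ratio below 2.

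**Upper Bounds:** Algorithm 1 uses nothing about a problem beyond the locality and monotonicity of its constraints. For MDS it is nevertheless optimal in its dependence on $n$, $\alpha$, and $\varepsilon$, within the stated ranges. It does rely on global knowledge and on exact optima, which are NP-hard to compute for the integral problems considered here.

**Future Work:** We do not know whether a deterministic maintainer can achieve a constant ratio for integral MDS with radius $O(2^{\log^*n})$. The hard graphs of Theorems 5 and 6 have large degrees, and we have not determined the optimal radius for randomized maintainers on graphs of bounded degree. Finally, Algorithm 1 confines changes to a small region while drawing information from everywhere. It would be interesting to know how little communication suffices to achieve the same radius.
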